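# A Distributed Accelerated Gradient Method with $o(1/k^2)$ Rate and Convergent Iterates on Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma, Narayanan and Balamurugan showed that their distributed accelerated gradient (DAG) method, with momentum parameter $\alpha>3$, has objective error $o(1/k^2)$, increments $o(1/k)$ and convergent iterates. They require bounded gradients and doubly stochastic weights that approach exact averaging geometrically. We obtain these conclusions with a gradient tracking variant, on every uniformly jointly strongly connected sequence of directed graphs with column stochastic weights whose nonzero entries are bounded below. The local costs are convex with Lipschitz gradients, a common nonsmooth convex term is allowed, and a minimizer is assumed to exist. The variant communicates once per iteration and needs neither the Lipschitz constant nor the mixing rate. We also find the exact polynomial threshold for the unmodified DAG method on smooth problems. Doubly stochastic weights within $O(k^{-\kappa})$ of exact averaging guarantee the three conclusions if and only if $\kappa>3/2$.

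## 1. Introduction

We study the problem

$$\min_{x\in\mathcal H}\ \mathcal F(x)=\sum_{i=1}^m\big(f_i(x)+g(x)\big),\tag{1}$$

where $\mathcal H$ is $\mathbb R^n$ or any real Hilbert space. The smooth convex cost $f_i$ is private to agent $i$. The convex function $g$ is known to all $m$ agents and may represent a regularizer or a constraint. The agents exchange messages along the edges of a graph that changes with time.

For $g=0$, Sharma, Narayanan and Balamurugan [17, Theorem 2] obtained an $o(1/k^2)$ objective error, $o(1/k)$ increments and convergence to a solution at every agent. Their graphs must eventually be complete. They identify this requirement, double stochasticity and smoothness as limitations. We address all three.

**Contributions:** Both results below assume that (1) has a solution and that the gradients $\nabla f_i$ are Lipschitz. Neither assumes bounded gradients.

- Theorem 5 establishes every conclusion of [17, Theorem 2] for a tracking variant of DAG applied to (1), over uniformly mixing time-varying directed graphs, when $\alpha>3$. At the critical value $\alpha=3$, the iterates still converge and the rates hold with $O$ in place of $o$. In infinite dimension, convergence is weak.
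- Theorem 6 gives the same conclusions for DAG itself, with $g=0$ and doubly stochastic weights, provided the distances $\sigma_k$ of the weights from exact averaging satisfy $\sum k^2\sigma_k^2<\infty$. Theorem 7 shows that the little-$o$ rates can fail when $\sigma_k=O(k^{-3/2})$. The method must therefore be changed to cover general networks.

**Paper organization:** Section 2 describes the model and earlier work. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 constructs the counterexample.

**Notations:** We write $f=\frac1m\sum_if_i$, $\Phi=f+g=\mathcal F/m$, $\Phi^\star=\min\Phi$ and $J=\frac1m\mathbf 1\mathbf 1^\top$. Superscripts index agents, and a *stack* is a tuple $q=(q^1,\dots,q^m)$. For $\alpha\ge3$, put

$$t_k=\frac{k+\alpha-1}{\alpha-1},\qquad\theta_k=\frac1{t_k},\qquad\beta_k=\frac{k-1}{k+\alpha-1}.$$

## 2. Model and Assumptions

Communication is synchronous. Round $k\ge1$ uses a nonnegative column stochastic matrix $W(k)$, where $W_{ij}(k)>0$ exactly when $i=j$ or $j$ transmits to $i$. Each agent knows its outgoing weights. As in push-sum [11, 12], define

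$$w_0=\mathbf 1,\qquad w_k=W(k)w_{k-1},\qquad\pi_k=w_k/m,\qquad S_{ij}(k)=W_{ij}(k)\,w^j_{k-1}/w^i_k.$$

Then $\pi_k$ is a probability vector, $S(k)$ is row stochastic, and $\pi_k^\top S(k)=\pi_{k-1}^\top$. At time $k$, a stack $q$ has mean $\bar q=\sum_i\pi_k^iq^i$ and spread

$$|q|_k=\Big(\sum_i\pi_k^i\|q^i-\bar q\|^2\Big)^{1/2}.$$

For a stack with subscript $k$, the symbols $\bar q_k$ and $|q_k|$ always refer to $\pi_k$. Multiplication by $S(k)$ preserves the mean from time $k-1$ to time $k$, and Jensen's inequality gives $|S(k)q|_k\le|q|_{k-1}$.

Our assumptions are the following.

1. Problem (1) has a nonempty solution set $X^\star$.
2. Each $f_i$ is convex with $L$-Lipschitz gradient. The function $g$ is proper, convex and lower semicontinuous.
3. There are $\delta\in(0,1]$ and $\tau\in\mathbb N$ such that, for all $k\ge0$:

   (a) $w_k^i\ge\delta$ for every $i$;

   (b) $|S(k+\tau)\cdots S(k+1)q|_{k+\tau}\le\frac12|q|_k$ for every $q\in\mathbb R^m$.

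Taking coordinates extends 3(b) to stacks in $\mathcal H^m$.

Assumption 3 holds in the standard model of [12], where nonzero weights are at least some $\nu>0$ and the union of any $T$ consecutive graphs is strongly connected. There, the set reached from any node grows in each window of $T$ rounds until it contains all nodes. Every product of $mT$ consecutive matrices $W$ thus has entries at least $\rho=\nu^{mT}$, and $w_k^i\ge\rho$ for all $k$. It follows that

$$S(k+mT)\cdots S(k+1)=\rho\mathbf 1\pi_k^\top+(1-\rho)S',$$

where $S'$ is row stochastic and $\pi_{k+mT}^\top S'=\pi_k^\top$. This product contracts the spread by the factor $1-\rho$, which gives 3(b). Assumption 3 also holds, with $\delta=1$, for doubly stochastic matrices tending to $J$. It therefore includes the networks of [17].

The closest earlier rates are those of Li and Lin [10] and Song, Shi, Pu and Yan [18]. For $g=0$ and network-dependent step sizes, they prove $O(1/k^2)$ bounds on doubly stochastic time-varying networks and on fixed directed networks, respectively. Those bounds give neither little-$o$ rates nor convergence of the iterates. Chen and Ozdaglar [4] allow a common nonsmooth term, with error $O(1/k)$ after $k$ rounds. Pu, Tam and Timms [15] allow private nonsmooth terms and prove convergence of the iterates, with $o(1/k)$ increments, on a fixed undirected graph. Their $o(1/k^2)$ rate concerns squared residuals rather than the objective gap. To our knowledge, the guarantees of Theorem 5 have not been obtained together even on a general fixed connected undirected graph.

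## 3. Distributed Accelerated Gradient algorithm with tracking

The DAG method of [17] starts from $v_0^i=y_0^i=x_0$ and iterates

$$x_k^i=y_{k-1}^i-s\nabla f_i(y_{k-1}^i),\qquad v_k=W(k)x_k,\qquad y_k=v_k+\beta_k(v_k-v_{k-1}).\tag{2}$$

Algorithm 1 uses the three-sequence acceleration of Auslender and Teboulle [2] and the push-sum gradient tracker of [13]. With $g=0$ and a constant step, it is a close relative of the methods in [10, 16, 18].

> **Algorithm 1: DAG with tracking (agent $i$)**
>
> **Input:** $\alpha\ge3$, $s>0$, $x_0\in\operatorname{dom}g$. Set $v_0^i=z_0^i=y_0^i=x_0$, $d_0^i=\nabla f_i(x_0)$ and $w_0^i=1$.
>
> **For** $k=0,1,2,\dots$
>
> - $p_k^i=\operatorname{prox}_{s_k^it_kg}\big(z_k^i-s_k^it_kd_k^i\big)$
> - $w_{k+1}^i=\sum_jW_{ij}(k+1)\,w_k^j$
> - $z_{k+1}^i=\sum_jS_{ij}(k+1)\,p_k^j$
> - $v_{k+1}^i=\sum_jS_{ij}(k+1)\big((1-\theta_k)v_k^j+\theta_kp_k^j\big)$
> - $y_{k+1}^i=(1-\theta_{k+1})v_{k+1}^i+\theta_{k+1}z_{k+1}^i$
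> - $d_{k+1}^i=\sum_jS_{ij}(k+1)\,d_k^j+\big(\nabla f_i(y_{k+1}^i)-\nabla f_i(y_k^i)\big)/w_{k+1}^i$

The **constant rule** takes $s_k^i=s$. Under the **adaptive rule**, agent $i$ starts with step size $s$ and an integer $M^i=0$, and it records

$$V_k^i=\sum_{j=1}^k\Big(t_j^2\|\nabla f_i(y_j^i)-\nabla f_i(y_{j-1}^i)\|^2+\|p_{j-1}^i-z_{j-1}^i\|^2\Big).$$

At the start of iterations $k=1,2,4,8,\dots$, it sets its step size to $s/(1+M^i)$ and then resets $M^i$ to $\lfloor V_k^i\rfloor$. The step size changes at no other time. In every round, $M^i$ is replaced by the maximum of its own value and the values received.

Step sizes based on accumulated gradient differences appear in [8], and agreement on a step size by exchanging extreme values appears in [9]. One iteration costs one gradient, one proximal step, and one round in which three vectors and at most two scalars are sent.

## 4. Convergence analysis

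Following [6, 16], we treat the local gradients as an inexact oracle in the sense of [5]. The idea of paying for gradient differences with Bregman terms comes from [10, 18]. Throughout this section, $C$ denotes constants that depend only on $(\alpha,\tau,\delta)$.

Preservation of means gives $\bar z_{k+1}=\bar p_k$ and

$$\bar d_k=\frac1m\sum_i\nabla f_i(y_k^i),\qquad\bar v_{k+1}=(1-\theta_k)\bar v_k+\theta_k\bar z_{k+1}=\bar y_k+\theta_k(\bar z_{k+1}-\bar z_k).\tag{3}$$

Every $v_k^i$ lies in $\operatorname{dom}g$. Define

$$h_k=\|\bar z_{k+1}-\bar z_k\|,\qquad\Delta_k=f(\bar v_k)+\sum_i\pi_k^ig(v_k^i)-\Phi^\star.$$

Convexity of $g$ and smoothness of $f$ give

$$0\le\Phi(\bar v_k)-\Phi^\star\le\Delta_k,\qquad\sum_i\pi_k^i\big(\Phi(v_k^i)-\Phi^\star\big)\le\Delta_k+\tfrac L2|v_k|^2.\tag{4}$$

Let $\ell_k(x)=\frac1m\sum_i\big(f_i(y_k^i)+\langle\nabla f_i(y_k^i),x-y_k^i\rangle\big)$ and $D_k=f-\ell_k$. The affine function $\ell_k$ has gradient $\bar d_k$. The standard inequalities for smooth convex functions [14, Theorem 2.1.5] yield

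$$\frac1{2Lm}\sum_i\|\nabla f_i(x)-\nabla f_i(y_k^i)\|^2\le D_k(x)\le\frac L{2m}\sum_i\|x-y_k^i\|^2.\tag{5}$$

Since $1/m\le\pi_k^i/\delta$, relations (3) and (5) imply

$$t_k^2D_k(\bar v_{k+1})\le\frac L{2\delta}\big(h_k^2+t_k^2|y_k|^2\big).\tag{6}$$

Whenever the agents share a step size $s_k$, put

$$a_k=s_kt_k,\qquad B_k=a_k(t_k-1)D_k(\bar v_k),\qquad X_k=t_k^2|v_k|^2+|z_k|^2+a_k^2|d_k|^2.$$

Both $t_k^2|y_k|^2$ and $|z_k-a_kd_k|^2$ are at most $2X_k$.

**Lemma 1.** *Let Assumptions 1–3 hold, and suppose the agents share the step size $s_k$ at iteration $k$. Then, for every $u\in\operatorname{dom}g$,*

$$s_kt_k^2\Delta_{k+1}+\tfrac12\|\bar z_{k+1}-u\|^2\le a_k(t_k-1)\Delta_k+a_k\big(\Phi(u)-\Phi^\star\big)+\tfrac12\|\bar z_k-u\|^2+\varepsilon_k,\tag{7}$$

*where*

$$\varepsilon_k=\frac{s_kL}{2\delta}\big(h_k^2+t_k^2|y_k|^2\big)+\tfrac14|z_k-a_kd_k|^2-B_k-\tfrac12h_k^2.$$

*Proof.* Let $\zeta_k=z_k-a_kd_k-p_k$, so that $\zeta_k^i\in a_k\partial g(p_k^i)$. By monotonicity of $\partial g$,

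$$\Gamma_k:=\sum_i\pi_k^i\langle\zeta_k^i-\bar\zeta_k,p_k^i-\bar p_k\rangle=\tfrac12\sum_{i,j}\pi_k^i\pi_k^j\langle\zeta_k^i-\zeta_k^j,p_k^i-p_k^j\rangle\ge0.$$

We have $|z_k-a_kd_k|^2=|p_k|^2+|\zeta_k|^2+2\Gamma_k$ and $2\Gamma_k\le|p_k|^2+|\zeta_k|^2$. Hence

$$|p_k|^2+|\zeta_k|^2\le|z_k-a_kd_k|^2,\qquad4\Gamma_k\le|z_k-a_kd_k|^2.\tag{8}$$

Averaging the inequalities $a_k(g(p_k^i)-g(u))\le\langle\zeta_k^i,p_k^i-u\rangle$ gives

$$a_k\Big(\sum_i\pi_k^ig(p_k^i)-g(u)+\langle\bar d_k,\bar z_{k+1}-u\rangle\Big)\le\langle\bar z_k-\bar z_{k+1},\bar z_{k+1}-u\rangle+\Gamma_k.\tag{9}$$

Now write $f(\bar v_{k+1})=\ell_k(\bar v_{k+1})+D_k(\bar v_{k+1})$. Using (3), the bound $\ell_k(u)\le f(u)$ and convexity of $g$, we obtain

$$\begin{aligned}\Delta_{k+1}\le{}&(1-\theta_k)\big(\Delta_k-D_k(\bar v_k)\big)+D_k(\bar v_{k+1})\\&+\theta_k\Big(f(u)+\langle\bar d_k,\bar z_{k+1}-u\rangle+\sum_i\pi_k^ig(p_k^i)-\Phi^\star\Big).\end{aligned}$$

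Multiply by $s_kt_k^2$ and apply (6), (8) and (9). The inner product on the right of (9) equals $\frac12\big(\|\bar z_k-u\|^2-\|\bar z_{k+1}-u\|^2-h_k^2\big)$, which gives (7). ∎

For $\tilde x\in X^\star$, define the energy

$$E_k(\tilde x)=a_k(t_k-1)\Delta_k+\tfrac12\|\bar z_k-\tilde x\|^2.$$

Direct expansion shows that $t_k^2-t_{k+1}(t_{k+1}-1)\ge\frac{\alpha-3}{\alpha-1}t_k$. So, when $s_{k+1}\le s_k$, inequality (7) gives

$$E_{k+1}(\tilde x)+\tfrac{\alpha-3}{\alpha-1}\,a_k\Delta_{k+1}\le E_k(\tilde x)+\varepsilon_k.\tag{10}$$

The next lemma bounds the disagreement in terms of

$$G_k^2=\frac1m\sum_i\|\nabla f_i(y_k^i)-\nabla f_i(y_{k-1}^i)\|^2.$$

It does not require small steps.

**Lemma 2.** *Let Assumptions 1–3 hold, and suppose the agents share nonincreasing step sizes $s_k$ for $k\ge k_0$. Then, for every $N\ge k_0$,*

$$\sum_{k=k_0}^NX_k\le C\Big(X_{k_0}+\sum_{k=k_0+1}^Na_k^2G_k^2\Big).$$

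*Proof.* Consider any recursion $q_k=\lambda_kS(k)q_{k-1}+b_k$ for $k>k_0$, with $\lambda_k\in[0,1]$, and set $b_{k_0}=q_{k_0}$. Let $\omega_k$ be one of the sequences $1$, $t_k$, $a_k$. Each satisfies $\omega_k\le(1+k-j)\omega_j$ for $k\ge j\ge k_0$. Assumption 3(b) then gives

$$\omega_k|q_k|\le\sum_{j=k_0}^k(1+k-j)\,2^{-\lfloor(k-j)/\tau\rfloor}\,\omega_j|b_j|.$$

The kernel is summable, so Young's convolution inequality yields

$$\sum_{k=k_0}^N\omega_k^2|q_k|^2\le C\sum_{k=k_0}^N\omega_k^2|b_k|^2.\tag{11}$$

Put $P^2=\sum_{k=k_0}^Na_k^2|d_k|^2$ and $Z^2=\sum_{k=k_0}^N|z_k|^2$. We apply (11) three times.

For $q=d$, we have $|b_k|^2\le G_k^2/\delta$ when $k>k_0$. Taking $\omega_k=a_k$ bounds $P^2$ by the right side of the lemma.

For $q=z$, we have $b_{k+1}=-S(k+1)(a_kd_k+\zeta_k)$, so we must control $\zeta_k$. Since $|z_{k+1}|\le|p_k|$, inequality (8) gives

$$|\zeta_k|^2\le\big(|z_k|+a_k|d_k|\big)^2-|z_{k+1}|^2.$$

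Summing yields $\sum_{k=k_0}^N|\zeta_k|^2\le|z_{k_0}|^2+2ZP+P^2$. With $\omega_k=1$, inequality (11) gives $Z^2\le C(X_{k_0}+ZP+P^2)$, and hence $Z^2\le C(X_{k_0}+P^2)$.

For $q=v$, we have $b_{k+1}=\theta_kS(k+1)p_k$, so $t_{k+1}|b_{k+1}|\le2|z_k-a_kd_k|$. With $\omega_k=t_k$, we obtain $\sum_{k=k_0}^Nt_k^2|v_k|^2\le C(X_{k_0}+Z^2+P^2)$. Adding the three bounds proves the lemma. ∎

**Lemma 3.** *There is $c=c(\alpha,\tau,\delta)\in(0,1]$ with the following property. In the setting of Lemma 2, if $s_{k_0}L\le c$, then for all $N\ge k_0$ and $\tilde x\in X^\star$,*

$$s_Nt_N^2\Delta_{N+1}+\tfrac14R_N\le E_{k_0}(\tilde x)+CX_{k_0},\qquad R_N:=\sum_{k=k_0}^N\big(B_k+h_k^2+X_k\big).$$

*Proof.* Let $\lambda=s_{k_0}L\le1$. By (5), $G_k^2\le4L\big(D_k(\bar v_k)+D_{k-1}(\bar v_k)\big)$. For $k\ge1$, we have $t_k\le\alpha(t_k-1)$ and $t_k\le2t_{k-1}$. Together with (6), this gives

$$s_kt_k^2G_k^2\le CL\big(B_k+h_{k-1}^2+X_{k-1}\big)\qquad(k>k_0).\tag{12}$$

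Lemma 2 therefore yields $\sum_{k=k_0}^NX_k\le CX_{k_0}+C\lambda R_N$. From the definition of $\varepsilon_k$,

$$\varepsilon_k\le\big(\lambda/\delta-\tfrac12\big)\big(B_k+h_k^2+X_k\big)+X_k.$$

Thus $\sum_{k=k_0}^N\varepsilon_k\le CX_{k_0}-R_N/4$ once $\lambda$ is below a constant depending only on $(\alpha,\tau,\delta)$. To finish, sum (10) over $k_0\le k<N$ and add (7) with $k=N$ and $u=\tilde x$. ∎

The last lemma converts summable errors into convergence. Its little-$o$ part adapts the argument of Attouch and Peypouquet [1]. The comparison of two cluster points is due to Jang and Ryu [7]; see also [3].

**Lemma 4.** *Let Assumptions 1–2 hold. Suppose that, for all large $k$, relations (3), (4) and (7) hold with a constant step $s_k=\hat s>0$, and that $\sum_k\max(\varepsilon_k,0)<\infty$. Then $\bar v_k$ converges weakly to a point of $X^\star$, $\Delta_k=O(1/k^2)$, and $\|\bar v_{k+1}-\bar v_k\|=O(1/k)$. If $\alpha>3$, both rates hold with $o$.*

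*Proof.* By (10), $E_k(\tilde x)$ converges for every $\tilde x\in X^\star$. Thus $\Delta_k=O(1/k^2)$ and $(\bar z_k)$ is bounded. By (3), $(\bar v_k)$ is bounded, and $\bar v_{k+1}-\bar v_k=\theta_k(\bar z_{k+1}-\bar v_k)=O(1/k)$.

Every weak cluster point of $(\bar v_k)$ lies in $X^\star$, by (4) and weak lower semicontinuity. Let $x'$ and $x''$ be two such points. Since $E_k(x')-E_k(x'')$ converges, so does $\langle\bar z_k,x'-x''\rangle$. Because $\sum\theta_k=\infty$, relation (3) shows that $\langle\bar v_k,x'-x''\rangle$ has the same limit. Evaluating it along the two subsequences gives $\|x'-x''\|^2=0$. This proves weak convergence.

Let $\alpha>3$. Then (10) gives $\sum t_k\Delta_{k+1}<\infty$. Put $r_k=\frac12\|\bar z_{k+1}-\bar v_k\|^2$ and $K_k=\hat st_k^2\Delta_{k+1}+r_k$. Take $u=\bar v_k$ in (7), and use (4) and the identity $\bar z_k-\bar v_k=(1-\theta_{k-1})(\bar z_k-\bar v_{k-1})$. This gives

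$$K_k+\theta_{k-1}r_{k-1}\le K_{k-1}+\hat s\,(t_k^2-t_{k-1}^2)\Delta_k+\max(\varepsilon_k,0).$$

The last two terms are summable, so $K_k$ converges and $\sum\theta_kr_k<\infty$. Consequently $\sum\theta_kK_k<\infty$, which forces $K_k\to0$. Both little-$o$ rates follow. ∎

We can now prove the main result.

**Theorem 5.** *Let Assumptions 1–3 hold and let $\tilde x\in X^\star$. Run Algorithm 1 either with the adaptive rule and any $s>0$, or with the constant rule and $s\le c/L$, where $c$ is given by Lemma 3. If $\alpha>3$, then for all agents $i,j$:*

1. $\mathcal F(\bar v_k)-\mathcal F(\tilde x)=o(1/k^2)$;
2. $\mathcal F(v_k^i)-\mathcal F(\tilde x)=o(1/k^2)$;
3. $\|v_{k+1}^i-v_k^i\|=o(1/k)$ *and* $\|v_k^i-v_k^j\|=o(1/k)$;
4. *the sequences $(v_k^i)$ converge weakly to one common point of $X^\star$, and in norm if $\mathcal H=\mathbb R^n$.*

*If $\alpha=3$, item 4 holds, and items 1–3 hold with $O$ in place of $o$. Under the constant rule, for all $\alpha\ge3$ and $k\ge1$,*

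$$\sum_i\pi_k^i\big(\Phi(v_k^i)-\Phi^\star\big)\le\frac{C\big(\|x_0-\tilde x\|^2+s^2|d_0|^2\big)}{s\,k^2}.\tag{13}$$

*Proof.* We first show that, under either rule,

$$\text{the steps are eventually common and constant, and }\ \sum_k(h_k^2+X_k)<\infty.\tag{14}$$

*Constant rule.* Lemma 3 with $k_0=0$ gives (14). Since $E_0(\tilde x)=\frac12\|x_0-\tilde x\|^2$, $X_0=s^2|d_0|^2$ and $L\le1/s$, the same lemma and (4) give (13).

*Adaptive rule.* Apply Assumption 3(b) $r$ times to the $j$th unit vector. Every entry in column $j$ of $S(k+r\tau)\cdots S(k+1)$ is then within $2^{-r}\sqrt{m/\delta}$ of $\pi_k^j\ge\delta/m$. So this product is positive for some $r$ independent of $k$, and a maximum reaches all agents within $r\tau$ rounds. For all large $l$, the agents therefore share the step

$$s_k=\frac s{1+\max_i\lfloor V_{2^l}^i\rfloor}\qquad(2^{l+1}\le k<2^{l+2}).$$

Put $V_k=\sum_iV_k^i$. For large $k$, the steps are nonincreasing and satisfy $s_k\ge s/(1+V_{k-1})$.

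Suppose that $V_k\to\infty$. Then $s_k\to0$, so Lemma 3 applies from some $k_0$ and gives $\sum(B_k+h_k^2+X_k)<\infty$. By (8), $|p_k-z_k|^2\le6X_k$, and hence

$$V_k-V_{k-1}\le m\,t_k^2G_k^2+\frac m\delta\big(h_{k-1}^2+6X_{k-1}\big).$$

With (12), this shows that $\sum s_k(V_k-V_{k-1})<\infty$. Therefore

$$\sum_k\log\frac{1+V_k}{1+V_{k-1}}\le\sum_k\frac{V_k-V_{k-1}}{1+V_{k-1}}<\infty,$$

which contradicts $V_k\to\infty$.

Thus $V_k$ is bounded, and $s_k$ is eventually constant. Since $t_k^2G_k^2\le V_k-V_{k-1}$ and $h_k^2\le V_{k+1}-V_k$, both sequences are summable. Lemma 2 now gives $\sum X_k<\infty$, however large the final step is. This proves (14).

*Conclusion.* By (14), the positive parts of the errors in Lemma 1 are summable, so Lemma 4 applies. Also $X_k\to0$, so

$$\|v_k^i-\bar v_k\|\le\sqrt{m/\delta}\,|v_k|=o(1/k).$$

Items 3 and 4 follow. Items 1 and 2 follow from (4), because its summands are nonnegative and $\pi_k^i\ge\delta/m$. ∎

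For doubly stochastic weights, one may spend $\tau$ rounds on each iteration, so that Assumption 3 holds with both constants equal to $1$. Take $\alpha=4$ and $s=c/L$, and put $R^2=\|x_0-\tilde x\|^2+|d_0|^2/L^2$. By (13), accuracy $\epsilon$ then costs $O(\sqrt{LR^2/\epsilon})$ gradient and proximal steps per agent, and $\tau$ times as many rounds. This extends the multiple consensus bounds of [10] to problem (1), with no logarithmic factor.

The same lemmas strengthen [17, Theorem 2] without any change to its algorithm.

**Theorem 6.** *Let $g=0$, $0<s\le1/L$, and let Assumptions 1–2 hold. Suppose the matrices $W(k)$ are doubly stochastic and that $\sigma_k=\|W(k)-J\|_2$ satisfies $\sum_kk^2\sigma_k^2<\infty$. Then the DAG iterates (2) satisfy items 1–4 of Theorem 5 when $\alpha>3$. When $\alpha=3$, they satisfy item 4 and the $O$ versions of items 1–3.*

*Proof.* Here $\pi_k^i=1/m$ and $\delta=1$. Define $\bar d_k$ by (3), and put $\bar z_k=\bar v_k+t_k(\bar y_k-\bar v_k)$. Since $\beta_{k+1}t_{k+1}=t_k-1$,

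$$\bar z_{k+1}=\bar v_k+t_k(\bar v_{k+1}-\bar v_k)=\bar z_k-st_k\bar d_k.$$

So (3) holds, and (9) holds with $\Gamma_k=0$. As $sL\le1$, the rest of the proof of Lemma 1 gives (7) with $\varepsilon_k=\frac12t_k^2|y_k|^2$.

Put $U_k=1+2E_0(\tilde x)+\sum_{j\le k}t_j^2|y_j|^2$. By (10), $\|\bar z_j-\tilde x\|^2\le U_k$ for $j\le k$. The point $\bar y_k$ is a convex combination of these $\bar z_j$, so $\frac1m\sum_i\|y_k^i-\tilde x\|^2\le2U_k$. Each map $I-s\nabla f_i$ is nonexpansive. Hence

$$|v_{k+1}|\le\sigma_{k+1}|x_{k+1}|\le A\,\sigma_{k+1}\sqrt{U_k},\qquad A=\sqrt2+s\max_i\|\nabla f_i(\tilde x)\|.$$

Since $|y_{k+1}|\le2|v_{k+1}|+|v_k|$, we obtain, for $k\ge1$,

$$U_{k+1}\le\big(1+A^2t_{k+1}^2(2\sigma_{k+1}+\sigma_k)^2\big)U_k.$$

Thus $U_k$ is bounded, $\sum\varepsilon_k<\infty$, and $|v_k|=O(\sigma_k)=o(1/k)$. Lemma 4 and (4) finish the proof as in Theorem 5. ∎

## 5. A Counterexample at the Threshold

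Theorem 6 covers $\sigma_k=O(k^{-\kappa})$ for every $\kappa>3/2$. For $\kappa\le3/2$, the mixing errors can keep the iterates on a slowly shrinking spiral.

**Theorem 7.** *Let $0<\kappa\le3/2$, $\alpha\ge3$, $0<s\le1/9$ and $0<c_0<1/3$. There are six convex functions on $\mathbb R^3$ with bounded $9$-Lipschitz gradients, whose sum $\mathcal F$ has a minimizer, and positive symmetric doubly stochastic matrices with $\|W(k)-J\|_2\le c_0k^{-\kappa}$, such that DAG started at $0$ satisfies*

$$\mathcal F(v_k^i)-\min\mathcal F\ \ge\ \mathcal F(\bar v_k)-\min\mathcal F=\tfrac98k^{-4\kappa/3},\qquad\|v_{k+1}^i-v_k^i\|\ge\tfrac12\sqrt s\,k^{-2\kappa/3}$$

*for every agent $i$ and all large $k$. In particular, items 1–3 of Theorem 5 all fail for DAG.*

*Proof.* **The functions.** Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Define $H$ by $H(0)=0$ and $H'(q)=\min(\max(q,0),1)$, and put $Q(q)=2H(|q|)$. Thus $Q(q)=q^2$ for $|q|\le1$. Label the agents $(j,\pm)$. For $(\xi,u)\in\mathbb R^2\times\mathbb R$, set

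$$f_{j,\pm}(\xi,u)=H\big(Q(\langle e_j,\xi\rangle)\pm u\big)+H\big(\langle e_j,\xi\rangle\pm u-1\big)\mp bu,$$

where $b$ is chosen later. These functions are convex with bounded gradients. The gradients of the first two terms are $7$-Lipschitz and $2$-Lipschitz, respectively. The sum satisfies $\mathcal F\ge0=\mathcal F(0)$. The identities

$$\sum_j\langle e_j,\xi\rangle^4=\tfrac98\|\xi\|^4,\qquad\sum_j\langle e_j,\xi\rangle^3e_j=\tfrac98\|\xi\|^2\xi\tag{15}$$

hold for all $\xi$. The first gives $\mathcal F(\xi,0)=\frac98\|\xi\|^4$ for $\|\xi\|\le1$.

**The dynamics.** Let $n_j\in\mathbb R^6$ have entries $\pm1/\sqrt2$ at $(j,\pm)$ and zeros elsewhere. Take

$$W(k)=J+\sum_j\lambda_{j,k}\,n_jn_j^\top.$$

These matrices have the required properties if $|\lambda_{j,k}|\le c_0k^{-\kappa}$. Define

$$\phi(q,\mu)=H'(Q(q)+\mu)\,Q'(q)+H'(q+\mu-1),\qquad\psi(q,\mu)=H'(Q(q)+\mu)+H'(q+\mu-1).$$

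By induction, the iterates have the form $v_k^{j,\pm}=(\xi_k,\pm\nu_{j,k})$ and $y_k^{j,\pm}=(\eta_k,\pm\mu_{j,k})$. With $q_{j,k}=\langle e_j,\eta_k\rangle$, recursion (2) reads

$$\eta_k=\xi_k+\beta_k(\xi_k-\xi_{k-1}),\qquad\frac13\sum_j\phi(q_{j,k},\mu_{j,k})\,e_j=\frac{\eta_k-\xi_{k+1}}s,\tag{16}$$

$$\mu_{j,k}=(1+\beta_k)\nu_{j,k}-\beta_k\nu_{j,k-1},\qquad\nu_{j,k+1}=\lambda_{j,k+1}\big(\mu_{j,k}+sb-s\psi(q_{j,k},\mu_{j,k})\big),\tag{17}$$

with zero initial values. We prescribe $\xi_k$, solve (16) for $\mu$, and then solve (17) for $\nu$ and $\lambda$.

**The spiral.** Identify $\mathbb R^2$ with $\mathbb C$, and set

$$r(t)=t^{-\kappa/3},\qquad\omega=\sqrt{3s/4},\qquad\xi(t)=r(t)\exp\Big(\mathrm i\,\omega\int_0^tr\Big).$$

Since $\kappa\le3/2$, we have $1/t\le r^2$ for $t\ge1$. From $\xi'=\big(\mathrm i\omega r-\kappa/(3t)\big)\xi$, we get

$$\|\xi'\|\sim\omega r^2,\qquad\xi''=-\omega^2r^2\xi+O(r^4),\qquad\xi'''=O(r^4).$$

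For a large $k_0$, prescribe $\xi_k=0$ when $k<k_0$ and $\xi_k=\xi(k)$ when $k\ge k_0$. We solve (16) in three ranges.

*Range $k\le k_0-2$.* Take $\mu_{j,k}=0$.

*Range $k\in\{k_0-1,k_0\}$.* Both $\eta_k$ and $\xi_{k+1}$ tend to $0$ as $k_0\to\infty$. For $|q|\le1/4$, the continuous function $\phi(q,\cdot)$ satisfies $\phi(q,-1)=0$ and $\phi(q,3)\ge1/2$. The sums $\frac13\sum_j\phi_je_j$ with $\phi_j\in[0,1/2]$ fill a neighborhood of $0$. So (16) has a solution when $k_0$ is large.

*Range $k>k_0$.* Write $r=r(k)$. Then $\eta_k=\xi_k+O(r^2)$ and $1-\beta_k=O(r^2)$. Taylor's formula gives

$$\eta_k-\xi_{k+1}=-(\xi_{k+1}-2\xi_k+\xi_{k-1})-(1-\beta_k)(\xi_k-\xi_{k-1})=\tfrac{3s}4\|\eta_k\|^2\eta_k+O(r^4),$$

with constants independent of $k_0$. For small $q$ and $\mu$ with $q^2+\mu\ge0$, we have $\phi(q,\mu)=2q^3+2q\mu$. By (15), the cubic terms in (16) cancel, and it remains to solve

$$\tfrac23\sum_jq_{j,k}\,\mu_{j,k}\,e_j=\rho_k$$

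for a given vector $\rho_k=O(r^4)$. At least two indices satisfy $|q_{j,k}|\ge\|\eta_k\|/2$. Use the corresponding two vectors $e_j$ as a basis, and set the third $\mu_{j,k}$ to zero. This gives $\mu_{j,k}=O(r^3)=O(k^{-\kappa})$. For large $k_0$, the condition $q_{j,k}^2+\mu_{j,k}\ge0$ holds for all three indices, because $\|\eta_k\|^2\sim r^2$.

**The weights.** The first equation of (17) determines $\nu_{j,k}$ and gives $|\nu_{j,k}|\le|\mu_{j,k}|+\frac12|\nu_{j,k-1}|$. Hence $\nu_{j,k}=O(k^{-\kappa})$. None of these sequences depends on $b$, the $\mu_{j,k}$ are bounded, and $0\le\psi\le2$. For large $b$, the second equation of (17) therefore defines numbers with $|\lambda_{j,k}|\le c_0k^{-\kappa}$ for every $k\ge1$.

With these weights, DAG produces $\bar v_k=(\xi_k,0)$, so $\mathcal F(\bar v_k)=\frac98k^{-4\kappa/3}$ for $k\ge k_0$. Since $\mathcal F$ is convex and even in $u$, we have $\mathcal F(v_k^i)\ge\mathcal F(\bar v_k)$. Finally,

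$$\|v_{k+1}^i-v_k^i\|\ge\|\xi_{k+1}-\xi_k\|\sim\omega k^{-2\kappa/3},$$

and $\omega>\frac12\sqrt s$. ∎

## 6. Conclusion

For the original DAG method, $3/2$ is the exact polynomial threshold on the speed at which the weights must approach exact averaging. With tracking, the same guarantees hold on all networks satisfying Assumption 3, and for a common nonsmooth term.

Some questions remain. Our guarantee for the adaptive rule is asymptotic, and we have not bounded its final step size. The constants in (13) can be large on badly unbalanced graphs. We have shown that the exponent in Theorem 6 is sharp, but not that its summability condition is necessary for every sequence $(\sigma_k)$.
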